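# From Absolute to Weighted Convergence: Efficient Inference with Large Estimated Covariances under Gaussian and Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasible generalized least squares (GLS) estimates a covariance matrix and then applies it to the same data. Bai and Liao (2013) pointed out that an operator-norm rate does not control the effect of this reuse, and the difficulty has since been treated one covariance structure at a time. We give a general solution for Gaussian linear models. For any design and any compact class of covariance matrices, if some residual-based estimator is uniformly consistent in relative operator norm, then a feasible estimator is asymptotically equivalent to GLS with known covariance. Its weight matrix is a posterior draw, no sample splitting is used, and the bounds do not depend on the dimension. The result extends to a class of symmetric non-Gaussian errors when the covariance can be estimated from residuals with added noise. For Gaussian errors with bounded eigenvalues, the cost of an unknown covariance is bounded above and below by the minimax risk of estimating the GLS weight vector, at two noise levels. The general priors are nonconstructive, but for sparse covariances an explicit randomized thresholding rule has the required properties. We apply it to interactive-effects panels with strong factors and symmetric errors that are correlated over both units and time. Under sparsity and growth conditions, weighted principal components then have the known-covariance variance and no first-order bias.

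## 1 Introduction

The theory of large covariance estimation mostly provides *absolute convergence*, that is, a bound on $\|\hat\Omega-\Omega\|$ (e.g., Bickel and Levina 2008, Fan et al. 2013). Inference about a structural parameter requires *weighted convergence*, a bound on terms such as $x'(\hat\Omega^{-1}-\Omega^{-1})u$. Here $x$ is a unit vector and $u\in\mathbb R^n$ is the error vector from which $\hat\Omega$ was computed.

If $\hat\Omega$ were independent of $u$, the two errors would have the same order. Without independence, the Cauchy–Schwarz bound loses a factor $\sqrt n$. Bai and Liao (2013) identified this gap as a general obstacle to inference with large estimated covariances, and closed it for one thresholding estimator by a detailed expansion.

We ask whether the obstacle belongs to the statistical problem or to the estimator. If a covariance matrix can be estimated, can it always be used for efficient inference on the same data? For Gaussian linear models the answer is yes.

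### 1.1 Linear model with unknown error covariance

Consider
$$y=\mu+u,\qquad \mu\in V,\qquad Eu=0,\qquad \operatorname{cov}(u)=\Omega\in\mathcal C, \tag{1.1}$$
where $V$ is a known proper subspace of $\mathbb R^n$. In a panel, $n=NT$, and $V$ may contain regressors, fixed effects and unit trends. We observe one vector $y$, which need not contain any independent blocks.

Suppose that $u$ is Gaussian and that some residual-based estimator has small relative operator-norm error $\epsilon$ with high probability, uniformly over a compact class $\mathcal C$. We show that there is another estimator $\tilde\Omega$ with error $3\epsilon$ for which feasible and infeasible GLS differ by $O_p(\epsilon)$ standard errors, for every linear functional of $\mu$. This is the order that an independent second sample would give.

### 1.2 Panel data model with interactive effects

The second model is
$$y_{it}=X_{it}'\beta+\lambda_i'f_t+u_{it},\qquad i\le N,\ t\le T. \tag{1.2}$$
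With correlated errors, least squares (Bai 2009, Moon and Weidner 2015) is generally inefficient and asymptotically biased. Bai and Liao (2013) proposed weighted principal components (WPC); see also Bai and Liao (2017). Their 2013 limit theorem assumes Gaussian, serially independent errors and a sparse covariance whose large and small entries are separated. They left the non-Gaussian case open. We use a full $NT\times NT$ weight matrix, and allow serial correlation and symmetric non-Gaussian errors.

### 1.3 Summary of contributions

First, we show that a symmetric, strongly log-concave data vector keeps both properties after conditioning on a suitable posterior draw (Lemma 3.1). The draw may carry a great deal of information about the data. Nevertheless, given the draw, every linear form in the data is centered and sub-Gaussian with a dimension-free constant.

Second, we show that any covariance estimator can be replaced by a posterior draw of comparable accuracy. This gives the main result, Theorem 4.1, and its extension to symmetric errors, Theorem 4.2.

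Third, for Gaussian errors with bounded eigenvalues, we bound the cost of an unknown covariance from both sides (Theorem 4.3). We also show that reusing the data can have a real cost once operator-norm estimability is dropped (Proposition 4.1).

Fourth, we give an explicit estimator for sparse covariances and apply the theory to (1.2).

Earlier equivalence results for feasible GLS rely on particular structures. These include a variance that depends smoothly on covariates (Carroll 1982, Robinson 1987) and sparsity (Bai and Liao 2013). With both serial and cross-sectional correlation, Bai, Choi and Liao (2021) impose the negligibility of the main weighted term as their Assumption 2.4. The Bayesian theory of Jeong and Ghosal (2021) restricts the entropy of the covariance class. Recent work on learned weights includes Chaudhuri (2026) and Zhou and Zhang (2026).

For independent observations, sample splitting is a general remedy (Schick 1986, Klaassen 1987, Chernozhukov et al. 2018). However, a single Gaussian vector with unrestricted unknown covariance cannot be split nontrivially into independent parts (Dharamshi et al. 2024). We know of no earlier result that covers an arbitrary covariance class and an arbitrary design from one dependent sample.

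Several of our ingredients are borrowed. The use of symmetry in feasible GLS goes back to Kakwani (1967). Randomizing an estimator to permit data reuse is standard in privacy and selective inference (McSherry and Talwar 2007, Russo and Zou 2016, Tian and Taylor 2018). Bounds based on mutual information, however, grow with the number of parameters learned. The convexity calculation in Lemma 3.1 is familiar from entropic optimal transport, where the interaction is bilinear (Chewi and Pooladian 2022, Lemma 1). Gaussian smoothing is used to obtain log-concavity by Bauerschmidt and Bodineau (2019). Our prior comes from the fixed-point argument of Nash (1951) and Fan (1972).

Section 2 describes the problem. Section 3 proves weighted convergence for sampled estimators, and Section 4 treats arbitrary covariance classes. Section 5 treats sparse covariances, Section 6 treats interactive effects, and Section 7 concludes. Proofs not given in the text are in the appendix.

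We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For positive definite matrices, let
$$d(A,B)=\min\{t\ge0:\ e^{-t}A\preceq B\preceq e^tA\}.$$
This is a metric, and it measures relative error in operator norm. The constants $c,C>0$ do not depend on the sample size.

## 2 The Difficulty of Using the Data Twice

Let the columns of $Q$ be an orthonormal basis of $V^\perp$. Put $M=QQ'$ and $P_V=I-M$, and call $e=Q'y=Q'u$ the residual. The GLS estimator is
$$\hat\mu(\Omega)=\Pi_\Omega y,\qquad \Pi_\Omega=I-\Omega Q(Q'\Omega Q)^{-1}Q'.$$
For a target $a'\mu$, define the *weight vector* $w_\Omega=\Pi_\Omega'a$, so that $a'\hat\mu(\Omega)=w_\Omega'y$. It satisfies
$$w_\Omega-a\in V^\perp,\qquad \Omega w_\Omega\in V,\qquad \sigma_\Omega^2:=w_\Omega'\Omega w_\Omega=\min_{w-a\in V^\perp}w'\Omega w. \tag{2.1}$$
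The effect of replacing $\Omega$ by $\hat\Omega$ is therefore
$$a'\hat\mu(\hat\Omega)-a'\hat\mu(\Omega)=(w_{\hat\Omega}-w_\Omega)'u. \tag{2.2}$$

**Example 2.1.** Let $u\sim N(0,I_n)$, and let $V$ be spanned by the unit vector $a$. For $\epsilon\in(0,1)$, put
$$x=\operatorname{sign}(e_1)\,Qe/\|e\|,\qquad \hat\Omega=I+\epsilon(ax'+xa').$$
Then $\|\hat\Omega-I\|=\epsilon$, and $\hat\Omega$ is an even function of the residual. Yet (2.2) has absolute value $\epsilon\|e\|\approx\epsilon\sqrt n$.

So the Cauchy–Schwarz bound can be attained. A general theorem must be allowed to change the covariance estimator.

## 3 Covariance Estimators Obtained by Sampling

### 3.1 Gibbs draws

A random vector $\chi$ has *curvature* $\alpha>0$ if it has a positive density $e^{-\phi}$ with $\phi(x)-\alpha\|x\|^2/2$ convex. We use three standard facts about such vectors (Brascamp and Lieb 1976, Bobkov and Ledoux 2000).

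- **(F1)** If $f$ is $L$-Lipschitz, then $E\exp\{f(\chi)-Ef(\chi)\}\le\exp\{L^2/(2\alpha)\}$.
- **(F2)** For smooth $f$, $\operatorname{var}f(\chi)\le\alpha^{-1}E\|\nabla f(\chi)\|^2$.
- **(F3)** If $JJ'=I$, then $J\chi$ has curvature $\alpha$.

Let $\Theta$ be countable, with nonrandom weights $\pi_\theta>0$ and nonrandom functions $\ell_\theta$. A *Gibbs draw* based on $\chi$ is a random index $\tilde\theta$, generated from $\chi$ by independent randomization, with
$$P(\tilde\theta=\theta\mid\chi)\propto\pi_\theta\exp\{\ell_\theta(\chi)\}. \tag{3.1}$$
If the $\ell_\theta$ are log-likelihoods, it is a posterior draw.

Call a finite nonempty set $\Theta_0\subset\Theta$ *$\eta$-flat* if, for all $\theta,\theta'\in\Theta_0$, the function $\ell_\theta$ is even and $\ell_{\theta'}(x)-\ell_\theta(x)+\eta\|x\|^2/2$ is convex.

The *restricted draw* $\theta^\circ$ equals $\tilde\theta$ when $\tilde\theta\in\Theta_0$. Otherwise it is drawn afresh from (3.1) restricted to $\Theta_0$. Its conditional law given $\chi$ is therefore (3.1) restricted to $\Theta_0$. It is used only in the analysis, so the nonrandom set $\Theta_0$ may depend on the true parameters.

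**Lemma 3.1.** *Suppose $\chi$ has an even density with curvature $\alpha$, and $\Theta_0$ is $\eta$-flat with $\eta<\alpha$. Then, given $\theta^\circ$, the vector $\chi$ has an even density with curvature $\alpha-\eta$.*

*Proof.* By Bayes' formula, the negative log-density of $\chi$ given $\theta^\circ=\theta$ is, up to a constant,
$$\Big[\phi(x)-\frac\eta2\|x\|^2\Big]+\log\sum_{\theta'\in\Theta_0}\pi_{\theta'}\exp\Big\{\ell_{\theta'}(x)-\ell_\theta(x)+\frac\eta2\|x\|^2\Big\}.$$
Both terms are even. The second is convex, being a log-sum-exp of convex functions. ∎

All the complexity of $\Theta_0$ enters through the second term, and that term can only increase the curvature. This is why our results have no entropy condition.

### 3.2 Conditions on the errors

**Assumption 3.1.** *We have $u=B\xi$, where $\|B\|\le1$ and $\xi$ has the same law as $-\xi$. For every vector $g$ and every $s>0$, the probability law proportional to $\exp(g'x-s\|x\|^2)P_\xi(dx)$ has covariance at most $\kappa I$.*

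The condition holds if $\xi$ consists of independent symmetric blocks, each of which either has norm at most $\sqrt\kappa$ or has curvature $1/\kappa$. Indeed, the tilt preserves independence and both properties. It thus covers all centered Gaussian vectors with $\|\Omega\|\le\kappa$, and linear processes in space and time with bounded symmetric innovations, including discrete ones. Letting $s\to0$ shows that it implies $\Omega\preceq\kappa I$.

We treat the upper bound $\kappa$ as known. Define the *perturbed residual*
$$\zeta=Mu+\sqrt\tau\,z,\qquad \tau=4\kappa, \tag{3.2}$$
where $z\sim N(0,I_n)$ is generated independently of the data. The noise is used only to estimate $\Omega$. GLS is always computed from the original $y$.

### 3.3 Weighted convergence

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $M$ in (3.2) be any nonrandom orthogonal projection.*

*(i) The density $p$ of $\zeta$ is even, and $\frac3{4\tau}I\preceq-\nabla^2\log p\preceq\frac1\tau I$.*

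*(ii) For any Gibbs draw based on $\zeta$ and any $1/(4\tau)$-flat set $\Theta_0$,*
$$E[\exp(v'u)\mid\theta^\circ]\le\exp(\kappa\|v\|^2)\qquad\text{for all }v\in\mathbb R^n. \tag{3.3}$$

Since (3.3) is conditional, $v$ may be any function of $\theta^\circ$. For such $v$,
$$P\big(|v'u|>\sqrt{2\kappa}\,\|v\|\,t\big)\le2e^{-t^2/2},\qquad E(v'u)^2\le2\kappa E\|v\|^2. \tag{3.4}$$
Up to constants, these are the bounds that independence would give.

By part (i), any finite collection of log-densities of perturbed residuals is $1/(4\tau)$-flat. For a posterior draw under a finitely supported prior we may therefore take $\theta^\circ=\tilde\theta$.

## 4 Efficient Estimation for an Arbitrary Covariance Class

### 4.1 Gaussian errors

The main theorem needs no added noise and no uniform bounds on eigenvalues.

**Theorem 4.1.** *In model (1.1), let $u\sim N(0,\Omega)$, and let $\mathcal C$ be any subset of a compact set of positive definite matrices. Suppose some positive definite estimator $\hat\Omega(e)$ satisfies*
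$$\sup_{\Omega\in\mathcal C}P_\Omega\big(d(\hat\Omega,\Omega)>\epsilon\big)\le\delta,\qquad 0<\epsilon\le\tfrac1{15},\quad0<\delta<\tfrac13 .$$
*Then there is a prior on a finite subset of $\mathcal C$ whose posterior draw $\tilde\Omega$, given $e$, has the following properties. For all $\Omega\in\mathcal C$, $\mu\in V$, $a\in\mathbb R^n$ and $t>0$,*
$$P\big(d(\tilde\Omega,\Omega)>3\epsilon\big)\le3\delta,$$
$$P\big(|a'\hat\mu(\tilde\Omega)-a'\hat\mu(\Omega)|>6\,\epsilon\,t\,\sigma_\Omega\big)\le3\delta+2e^{-t^2/2}.$$

The bounds do not involve $n$, the dimension of $V$, or the size of $\mathcal C$. One prior serves every target $a$.

By (2.1), $|\log(\sigma^2_{\tilde\Omega}/\sigma^2_\Omega)|\le d(\tilde\Omega,\Omega)$. Hence, along any sequence of models in which $\epsilon,\delta\to0$, however slowly,
$$\frac{a'\hat\mu(\tilde\Omega)-a'\mu}{\sigma_{\tilde\Omega}}\to^dN(0,1),\qquad \frac{\sigma_{\tilde\Omega}}{\sigma_\Omega}\to^p1,$$
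uniformly over $\Omega$, $\mu$ and $a\notin V^\perp$. The usual GLS confidence interval is then valid and has the known-covariance length.

**Remark 4.1.** The order $\epsilon$ is unavoidable. Let $n=2$, let $V$ be the first coordinate axis, and let $\mathcal C$ contain the two correlation matrices with correlations $\pm\epsilon/2$. The estimator $\hat\Omega=I$ satisfies the hypothesis. The residual cannot distinguish the two matrices, and their GLS estimators differ by $\epsilon y_2$.

### 4.2 Non-Gaussian errors

**Theorem 4.2.** *Let $\mathcal P$ be any class of error laws that satisfy Assumption 3.1 with a common $\kappa$ and have $\Omega\succeq I$. Suppose some estimator based on the perturbed residual satisfies*
$$\sup_{P\in\mathcal P}P\big(\|\hat\Omega(\zeta)-\Omega\|>\epsilon\big)\le\delta,\qquad \epsilon,\delta>0.$$
*Then there is a finitely supported prior on $\mathcal P$ with the following property. If $\tilde\Omega$ is the covariance of a posterior draw given $\zeta$, then for all $P\in\mathcal P$, $\mu\in V$, $a\in\mathbb R^n$ and $t>0$,*
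$$P\big(\|\tilde\Omega-\Omega\|>3\epsilon\big)\le3\delta,$$
$$P\big(|a'\hat\mu(\tilde\Omega)-a'\hat\mu(\Omega)|>5\sqrt\kappa\,\epsilon\,t\,\sigma_\Omega\big)\le3\delta+2e^{-t^2/2}.$$

The added noise increases the covariance by the known matrix $\tau I$. For estimators built from sample moments, such as banding and thresholding, this affects only the constants in the usual bounds.

### 4.3 The cost of an unknown covariance

Fix $a$ and consider Gaussian errors. An estimator of $a'\mu$ is *equivariant* if it has the form $a'y-g(e)$. Feasible GLS estimators based on the residual have this form. The cost of not knowing $\Omega$ is
$$\mathcal E=\inf_g\sup_{\Omega\in\mathcal C}\Big\{E\big(a'y-g(e)-a'\mu\big)^2-\sigma_\Omega^2\Big\}.$$
We compare it with an ordinary estimation risk, in which the data are used once. For $s>-1$, let
$$\mathcal R(s)=\inf_{\hat w}\sup_{\Omega\in\mathcal C}E\|\hat w(e_s)-w_\Omega\|^2,\qquad e_s\sim N(0,\,Q'\Omega Q+sI).$$

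**Theorem 4.3.** *For Gaussian errors and any class $\mathcal C$ of matrices with $I\preceq\Omega\preceq\kappa I$,*
$$\tfrac12\,\mathcal R(-\tfrac12)\ \le\ \mathcal E\ \le\ 8\kappa\,\mathcal R(4\kappa).$$

Suppose $\kappa$ is bounded and the risks at these two noise levels have the same order. Then this is the exact order of $\mathcal E$. In that case the excess risk vanishes if and only if the weight vector can be estimated consistently in mean square. No estimate of the whole matrix is needed.

The next result shows that, without further conditions, estimability of the weight vector from $e$ is not enough.

**Proposition 4.1.** *For every integer $p\ge4$ there are a Gaussian model (1.1) and a target with $\sigma_\Omega^2=1$ throughout $\mathcal C$ such that:*

*(i) weights estimated from an independent copy of $e$ give mean squared error at most $1+3/p$ for every $\Omega\in\mathcal C$;*

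*(ii) every equivariant estimator based on $y$ alone has worst-case mean squared error at least $2$, which is that of ordinary least squares.*

The obstacle described by Bai and Liao can therefore be intrinsic to the model. Theorem 4.1 shows that for Gaussian errors this does not happen when $\Omega$ is estimable in relative operator norm.

## 5 Randomized Thresholding under Sparsity

We now give an explicit Gibbs draw for panels, with $n=NT$. Let $\hat u$ be a vector of estimated residuals, and put $\hat\zeta=\hat u+\sqrt\tau z$.

Consider a Gibbs draw based on $\hat\zeta$, with a symmetric matrix $\Omega(\theta)$ attached to each index. We call it *$\epsilon$-regular* if there are nonrandom $1/(4\tau)$-flat sets $\Theta_0$ such that
$$P(\tilde\theta\in\Theta_0)\to1,\qquad \max_{\theta\in\Theta_0}\|\Omega(\theta)-\Omega\|\le\epsilon .$$
We set $\tilde\Omega=\Omega(\tilde\theta)$, or $\tilde\Omega=I$ if that matrix is not positive definite.

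**Assumption 5.1.** *Assumption 3.1 holds with fixed $\kappa$, and $\Omega\succeq I$. The covariances $\sigma_{ijh}=Eu_{i,t+h}u_{jt}$ do not depend on $t$, and $|h|^{1/2}|\sigma_{ijh}|\le C$. For some $q\in[0,1)$, with the convention $0^0=0$,*
$$\max_i\sum_{j\le N}\sum_{|h|<T}|\sigma_{ijh}|^q\le m_N .$$

Let $k=(i,j,h)$ range over the distinct covariances, so that either $h=0$ and $i\le j$, or $1\le h<T$. Define
$$R_k(\hat\zeta)=\frac1T\sum_{t\le T-h}\hat\zeta_{i,t+h}\hat\zeta_{jt}-\tau\,1\{i=j,\ h=0\}.$$
Given a threshold level $\omega$, draw $\tilde\theta_k$ independently for each $k$ from the grid $4\omega\mathbb Z$, with
$$P(\tilde\theta_k=x\mid\hat\zeta)\propto\exp\{-T(R_k(\hat\zeta)-x)^2\}. \tag{5.1}$$
Let $\Omega(\tilde\theta)$ be the symmetric block Toeplitz matrix with these entries. Thus each sample covariance is rounded at random to a coarse grid, and small ones are rounded to zero.

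**Proposition 5.1.** *Let Assumption 5.1 hold and $N,T\to\infty$. Suppose that*
$$\log n=o(T\omega^2),\qquad \max_i\frac1T\sum_t(\hat u_{it}-u_{it})^2=o_p(\omega^2),\qquad \epsilon:=10\,m_N\omega^{1-q}\to0 .$$
*Then (5.1) is an $\epsilon$-regular Gibbs draw. In model (1.1), with $\hat u=My$, it follows that for every sequence of targets*
$$a'\hat\mu(\tilde\Omega)-a'\hat\mu(\Omega)=O_p(\epsilon\,\sigma_\Omega).$$

**Remark 5.1.** Put $\omega_T=\sqrt{(\log n)/T}+1/\sqrt N$. With two-way fixed effects and a fixed number of regressors, the first two conditions hold whenever $\omega/\omega_T\to\infty$. Indeed, the unit means of $u$ are uniformly $O_p(\sqrt{(\log n)/T})$, the period means have mean square $O(1/N)$, and the projection of $u$ on the demeaned regressors has norm $O_p(1)$. In this model, weighted convergence thus holds under essentially the usual condition for absolute convergence. It needs no separation between large and small entries, and no further restriction on $N/T$.

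## 6 WPC for Panels with Interactive Effects

### 6.1 The estimator

Write (1.2) as $y=X\beta+\Gamma+u$, where $\Gamma=\Lambda F'$ and an $N\times T$ array is identified with its stacked vector. We treat $X$ and $\Gamma$ as nonrandom. The number of regressors and the number of factors $r$ are fixed and known. The WPC estimator is
$$(\hat\beta,\hat\Gamma)\in\arg\min_{b,\ \operatorname{rank}G\le r}\ (y-Xb-G)'\tilde\Omega^{-1}(y-Xb-G). \tag{6.1}$$
We first solve (6.1) with the identity weight and obtain residuals $\hat u$. We then draw $\tilde\Omega$ from $\hat\zeta=\hat u+\sqrt\tau z$ and solve (6.1) again.

**Assumption 6.1.** *(i) Assumption 3.1 holds with fixed $\kappa$, and $\Omega\succeq I$.*

*(ii) The array $\Gamma$ has rank $r$, and its $r$th singular value is at least $c\sqrt n$.*

*(iii) For all $b$ and all arrays $G$ of rank at most $2r$, $\|Xb\|\le C\sqrt n\|b\|$ and $\|Xb+G\|_F\ge c\sqrt n\|b\|$.*

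Part (ii) says that the factors are strong. Part (iii) is a noncollinearity condition of the kind used by Moon and Weidner (2015). It also ensures that (6.1) has a solution.

### 6.2 Limiting distribution

Let $\mathcal T=\{\Lambda A'+BF':A\in\mathbb R^{T\times r},\,B\in\mathbb R^{N\times r}\}$, and let the columns of $Q_{\mathcal T}$ be an orthonormal basis of $\mathcal T^\perp$. Define
$$A_\Omega=Q_{\mathcal T}(Q_{\mathcal T}'\Omega Q_{\mathcal T})^{-1}Q_{\mathcal T}',\qquad \mathcal I=\frac1nX'A_\Omega X,$$
$$\gamma=\sqrt{\frac1N+\frac1T},\qquad \rho=\sqrt{\frac NT}+\sqrt{\frac TN}.$$
Under Assumption 6.1, the eigenvalues of $\mathcal I$ are bounded away from zero and infinity. When $\Omega=I_T\otimes\Sigma_u$, the matrix $A_\Omega$ is Bai and Liao's $A_F$, up to the ordering of coordinates.

**Theorem 6.1.** *Let Assumption 6.1 hold and $N,T\to\infty$. Suppose $\tilde\Omega$ comes from an $\epsilon$-regular Gibbs draw with $\epsilon\to0$.*

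*(i) For any nonrandom function $v:\Theta\to\mathbb R^n$, we have $v(\tilde\theta)'u=O_p(\rho\|v(\tilde\theta)\|)$.*

*(ii) The WPC estimator satisfies*
$$\sqrt n(\hat\beta-\beta)=\mathcal I^{-1}\frac{X'A_\Omega u}{\sqrt n}+O_p\big((\epsilon+\gamma)\rho\big). \tag{6.2}$$

*(iii) The matrix $\hat{\mathcal I}$, obtained by replacing $(\Omega,\Gamma)$ with $(\tilde\Omega,\hat\Gamma)$, satisfies $\hat{\mathcal I}-\mathcal I=o_p(1)$.*

The leading term in (6.2) has mean zero and covariance $\mathcal I^{-1}$. For Gaussian errors this is the Cramér–Rao bound with $\Omega$ known. If $(\epsilon+\gamma)\rho\to0$ and the leading term is asymptotically normal, as it is for Gaussian errors, then
$$\hat{\mathcal I}^{1/2}\sqrt{NT}(\hat\beta-\beta)\to^dN(0,I).$$
No bias correction is needed, even under serial correlation.

**Corollary 6.1 (arbitrary covariance classes).** *Let $N/T$ be bounded away from zero and infinity. For given $X$, consider any class of models satisfying Assumption 6.1 with common constants. If some estimator $\hat\Omega(\hat\zeta)$ is consistent in operator norm uniformly over the class, then there is a Gibbs draw for which the remainder in (6.2) is $o_p(1)$ uniformly over the class.*

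**Corollary 6.2 (sparse covariances).** *Let Assumptions 5.1 and 6.1 hold, and let every row of $\Gamma$ and of each regressor array have norm at most $C\sqrt T$. Use (5.1) with $\omega/\omega_T\to\infty$ and $m_N\omega^{1-q}\rho\to0$. Then the remainder in (6.2) is $o_p(1)$. If $q=0$ and $m_N$ is bounded, such an $\omega$ exists whenever $N\log N=o(T^2)$ and $T=o(N^2)$.*

**Remark 6.1.** Theorem 6.1(i) also applies to the pure factor model, in which $X$ is absent. Let $\Sigma_u$ and $\tilde\Sigma_u$ be the $t$th diagonal blocks of $\Omega$ and $\tilde\Omega$. If $\|\Lambda\|=O(\sqrt N)$, then
$$N^{-1/2}\Lambda'(\tilde\Sigma_u^{-1}-\Sigma_u^{-1})u_t=O_p(\epsilon\rho).$$
This is the weighted error in Proposition 4.1 of Bai and Liao (2013). We do not need their Assumptions 4.1(ii) and 4.2, although we require symmetry and they do not.

## 7 Conclusion

In a Gaussian linear model, uniform estimability of the covariance from residuals, in relative operator norm, is enough for inference as precise as if the covariance were known. An arbitrary estimator need not deliver this, but a suitable posterior draw does. The same method covers a class of symmetric non-Gaussian errors and panels with strong interactive effects.

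Two limitations remain. The priors for general classes come from a fixed-point theorem, and we do not claim that they can be computed efficiently. Skewed errors are not covered; for them, Bai, Choi and Liao (2021) exhibit a bias of order $\sqrt{N/T}$ in ordinary feasible GLS.

## Appendix: Proofs

### A.1 Proof of Theorem 3.1

Put $G=MB$ and $J=[\,G,\ (I-GG')^{1/2}\,]$, so that $JJ'=I$. With independent standard Gaussian vectors $z_1,z_2$, let
$$\chi=(\chi_1,\chi_2)=(\xi+\sqrt\tau z_1,\ \sqrt\tau z_2).$$
Then $(u,J\chi)$ has the law of $(u,\zeta)$, so we may take $\zeta=J\chi$.

The law of $\xi$ given $\chi_1=x$ is the tilt in Assumption 3.1 with $g=x/\tau$ and $s=1/(2\tau)$. Let $\bar\xi(x)$ be its mean and $K(x)\preceq\kappa I$ its covariance. Differentiation under the integral gives
$$\nabla\bar\xi=K/\tau,\qquad -\nabla^2\log p_{\chi_1}=I/\tau-K/\tau^2. \tag{A.1}$$
Thus $\chi$ has an even density with curvature $3/(4\tau)$, and so does $\zeta$ by (F3). The second identity in (A.1), applied to the Gaussian convolution $Mu+\sqrt\tau z$, gives the upper bound in (i).

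For (ii), the function $\|x\|^2-\|Jx\|^2$ is convex. Hence $\Theta_0$ is also $1/(4\tau)$-flat for the functions $\ell_\theta(Jx)$. By Lemma 3.1, $\chi$ given $\theta^\circ$ has an even density with curvature $1/(2\tau)$.

Given $\chi$, the variables $\xi$ and $\theta^\circ$ are independent. By Assumption 3.1, the conditional log moment generating function of $\xi$ has Hessian at most $\kappa I$ everywhere. Therefore
$$E[e^{v'u}\mid\chi,\theta^\circ]\le\exp\{v'B\bar\xi(\chi_1)+\kappa\|v\|^2/2\}.$$
The function $v'B\bar\xi$ is odd, so it has mean zero given $\theta^\circ$. By (A.1) it is $\|v\|/4$-Lipschitz. Now (F1) gives
$$E[e^{v'u}\mid\theta^\circ]\le\exp\{(\tau/16+\kappa/2)\|v\|^2\}\le e^{\kappa\|v\|^2}.\qquad∎$$

We record two consequences. Taking $\Theta$ to be one point shows that $u$ itself is sub-Gaussian. Also, for any nonrandom matrix $A$,
$$\operatorname{var}(u'Au)\le C\kappa^2\|A\|_F^2. \tag{A.2}$$
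To see this, let $\zeta_0=u+\sqrt\tau z$. Then $u'Au$ differs from $E[\zeta_0'A\zeta_0\mid u]$ by a constant, and (F2) bounds the variance of $\zeta_0'A\zeta_0$.

### A.2 Replacing an estimator by a posterior draw

**Lemma A.1.** *Let $\{p_\theta\}$ be a family of positive densities, and let $\psi(\theta)$ take values in a metric space with metric $d$. Suppose the family is totally bounded for $\mathrm{TV}(p_\theta,p_{\theta'})+d(\psi(\theta),\psi(\theta'))$. Let $\hat\psi$ be any estimator.*

*(i) If $\sup_\theta P_\theta(d(\hat\psi,\psi(\theta))>\epsilon)\le\delta$ with $\epsilon,\delta>0$, then the posterior draw under some finitely supported prior satisfies*
$$\sup_\theta P_\theta\big(d(\psi(\tilde\theta),\psi(\theta))>3\epsilon\big)\le3\delta.$$

*(ii) If $\sup_\theta E_\theta d^2(\hat\psi,\psi(\theta))\le R$, then for each $\eta>0$ some finitely supported prior gives*
$$\sup_\theta E_\theta d^2(\psi(\tilde\theta),\psi(\theta))\le4R+\eta.$$

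*Proof.* Take a finite net $\theta_1,\dots,\theta_K$, with densities $p_j$ and values $\psi_j$. For a loss matrix $(L_{jk})$ and a prior $\pi$ on the net, the risk of the posterior draw at $\theta_j$ is
$$r_j(\pi)=\sum_kL_{jk}\int p_j\,\frac{\pi_kp_k}{\sum_l\pi_lp_l}.$$
It is continuous on the simplex by dominated convergence.

We claim that if $\sum_j\pi_jr_j(\pi)\le\bar r$ for every $\pi$, then $\max_jr_j(\pi)\le\bar r$ for some $\pi$. By Brouwer's theorem, the map
$$\pi_j\mapsto\frac{\pi_j+(r_j(\pi)-\bar r)_+}{1+S(\pi)},\qquad S(\pi)=\sum_k(r_k(\pi)-\bar r)_+,$$
has a fixed point. There, $(r_j-\bar r)_+=\pi_jS$. If $S>0$, then $r_j>\bar r$ whenever $\pi_j>0$, which contradicts the bound on the average. So $S=0$, which proves the claim.

Now draw $\theta$ from any $\pi$, then the data, and then $\tilde\theta$ from the posterior. The pair $(\tilde\theta,\text{data})$ has the same law as $(\theta,\text{data})$. Hence $d(\hat\psi,\psi(\tilde\theta))$ and $d(\hat\psi,\psi(\theta))$ have the same law. By the triangle inequality, the claim applies with
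$$L_{jk}=1\{d(\psi_j,\psi_k)>2\epsilon\},\quad \bar r=2\delta,\qquad\text{and with}\qquad L_{jk}=d^2(\psi_j,\psi_k),\quad \bar r=4R.$$

It remains to pass from net points to all $\theta$. For (i), use a net of radius $\min(\epsilon,\delta)$. For (ii), the range of $\psi$ is bounded, so a sufficiently fine net changes the risk by at most $\eta$. ∎

### A.3 Proofs for Section 4

Let $v=w_{\tilde\Omega}-w_\Omega$. By (2.1), $v\in V^\perp$ and $v'\tilde\Omega w_{\tilde\Omega}=v'\Omega w_\Omega=0$. Hence
$$v'\tilde\Omega v=-v'(\tilde\Omega-\Omega)w_\Omega. \tag{A.3}$$

**Proof of Theorem 4.1.** The laws $N(0,Q'\Omega Q)$, with $\psi=\Omega$, form a totally bounded family by compactness. Lemma A.1(i) gives the prior and the first bound.

Fix $\Omega$, and let $\Theta_0$ consist of the support points $\Omega_1$ with $d(\Omega_1,\Omega)\le3\epsilon$. It is nonempty because $3\delta<1$. Put $S=Q'\Omega Q$ and $\chi=S^{-1/2}e\sim N(0,I)$. Up to a constant, the log-likelihood of $\Omega_1\in\Theta_0$ is
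$$-\tfrac12\,\chi'S^{1/2}(Q'\Omega_1Q)^{-1}S^{1/2}\chi .$$
The matrix in this quadratic form has eigenvalues in $[e^{-3\epsilon},e^{3\epsilon}]$. Since $e^{3\epsilon}-e^{-3\epsilon}<1/2$, the set $\Theta_0$ is $1/2$-flat. By Lemma 3.1, given the restricted draw, $\chi$ is symmetric with curvature $1/2$.

Compute $v$ from the restricted draw, and write $\|v\|_\Omega^2=v'\Omega v$. Equation (A.3) gives
$$e^{-3\epsilon}\|v\|_\Omega^2\le(e^{3\epsilon}-1)\|v\|_\Omega\,\sigma_\Omega,$$
so $\|v\|_\Omega\le4.1\,\epsilon\,\sigma_\Omega$. Since $v\in V^\perp$, we have $v'u=(S^{1/2}Q'v)'\chi$, and the coefficient vector has norm $\|v\|_\Omega$. By (F1),
$$P\big(|v'u|>\sqrt2\,\|v\|_\Omega\,t\big)\le2e^{-t^2/2}.$$
Finally, $4.1\sqrt2<6$, and the restricted and actual draws differ with probability at most $3\delta$. The result follows from (2.2). ∎

**Proof of Theorem 4.2.** The laws of $Mu$ have uniformly bounded second moments, so they are totally bounded in the Wasserstein-1 distance. Convolution with $N(0,\tau I)$ is Lipschitz from that distance to total variation. The matrices $\Omega$ are also bounded. Lemma A.1(i) therefore gives the prior and the first bound.

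By Theorem 3.1(i), the whole support of the prior is $1/(4\tau)$-flat, so (3.4) holds for the actual draw. On the event $\|\tilde\Omega-\Omega\|\le3\epsilon$, equation (A.3) and $\Omega,\tilde\Omega\succeq I$ give
$$\|v\|\le3\epsilon\|w_\Omega\|\le3\epsilon\sigma_\Omega.$$
The second bound follows because $3\sqrt2<5$. ∎

**Proof of Theorem 4.3.** Write $w_\Omega=a-Qb_\Omega$. The error of an equivariant estimator is $w_\Omega'u+b_\Omega'e-g(e)$. The first term is independent of $e$, because $Q'\Omega w_\Omega=0$. Thus
$$\mathcal E=\inf_g\sup_\Omega E\big(g(e)-b_\Omega'e\big)^2. \tag{A.4}$$

For the lower bound, write $e=e_{-1/2}+z/\sqrt2$, with $z$ an independent standard Gaussian vector. Given $g$ with finite risk, define
$$\hat b(e_{-1/2})=\sqrt2\,E_z\big[g(e_{-1/2}+z/\sqrt2)\,z\big].$$
Then $\hat b-b_\Omega=\sqrt2\,E_z[(g(e)-b_\Omega'e)z]$. The coordinates of $z$ are orthonormal in $L^2$, so Bessel's inequality gives
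$$E\|\hat b-b_\Omega\|^2\le2E(g(e)-b_\Omega'e)^2.$$
Taking $\hat w=a-Q\hat b$ shows that $\mathcal R(-1/2)\le2\mathcal E$.

For the upper bound, note that $Q'\zeta$ has the law of $e_{4\kappa}$. Apply Lemma A.1(ii) to the laws of $\zeta$, with $\psi=w_\Omega$. For any $\eta>0$ it gives a posterior draw with
$$\sup_\Omega E\|w_{\tilde\Omega}-w_\Omega\|^2\le4\mathcal R(4\kappa)+\eta .$$
By (3.4), $E(b_{\tilde\Omega}'e-b_\Omega'e)^2\le2\kappa(4\mathcal R(4\kappa)+\eta)$. By Jensen's inequality, the nonrandomized rule $g(e)=E[b_{\tilde\Omega}\mid e]'e$ satisfies the same bound. Let $\eta\to0$. ∎

**Proof of Proposition 4.1.** For $b,x\in\mathbb R^p$, let $L_xb=(b_ix_j-b_jx_i)_{i<j}$. Then
$$L_xx=0,\qquad L_x'L_x=\|x\|^2I-xx'.$$
Let $\xi_0$, $x$ and $\xi_1$ be independent standard Gaussian vectors of dimensions $1$, $p$ and $p(p-1)/2$. For an unknown unit vector $b$, put
$$u=(\xi_0+b'x,\ x,\ x_1),\qquad x_1=\sqrt p\,L_xb+\xi_1 .$$
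For each $b$, this is a nonsingular Gaussian vector. Let $V$ be the first coordinate axis and $a$ the first unit vector. Then $e=(x,x_1)$, $w_\Omega=(1,-b,0)$ and $\sigma_\Omega^2=1$. Ordinary least squares has variance $2$.

The estimator $\hat b=L_x'x_1/(\sqrt p\,\|x\|^2)$ satisfies
$$\hat b-b=-\frac{(b'x)x}{\|x\|^2}+\frac{L_x'\xi_1}{\sqrt p\,\|x\|^2},\qquad E\|\hat b-b\|^2=\frac1p+\frac{p-1}{p(p-2)}\le\frac3p .$$
If $\hat b$ is computed from an independent copy of $e$, the weights $(1,-\hat b,0)$ give mean squared error $1+E\|\hat b-b\|^2$. This proves (i).

For (ii), give $b$ the uniform prior on the sphere. Given $e$, reflecting $b$ in the hyperplane orthogonal to $x$ preserves the prior and the likelihood, and changes the sign of $b'x$. Hence $E[b'x\mid e]=0$. By (A.4), $\mathcal E\ge E(b'x)^2=1$. ∎

### A.4 Proof of Proposition 5.1

Since $m_N\ge1$, we have $\omega\to0$ and $\log n=o(T)$. By Theorem 3.1(i), the centered vector $\zeta_0=u+\sqrt\tau z$ has curvature $3/(4\tau)$. For centered vectors with the Lipschitz concentration in (F1), Adamczak (2015) proves the Hanson–Wright inequality
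$$P\big(|\zeta_0'A\zeta_0-E\zeta_0'A\zeta_0|>t\big)\le2\exp\big\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\big\},$$
with $c$ depending only on the curvature.

The matrix of the quadratic form in $R_k$ has $\|A\|_F^2\le1/T$ and $\|A\|\le1/T$. Also,
$$|ER_k(\zeta_0)-\sigma_k|=h|\sigma_k|/T\le C/\sqrt T.$$
There are at most $n^2$ indices, so $\max_k|R_k(\zeta_0)-\sigma_k|=o_p(\omega)$. In particular, the row mean squares of $\zeta_0$ are uniformly $O_p(1)$. Cauchy–Schwarz and the condition on $\hat u$ then show that, with probability tending to one,
$$\max_k|R_k(\hat\zeta)-\sigma_k|\le\omega. \tag{A.5}$$

Let $\Theta_0$ consist of the grid arrays with $|\theta_k-\sigma_k|\le5\omega$ for all $k$, and $\theta_k=0$ whenever $|\sigma_k|\le\omega/2$. This set is finite and nonempty. Under (A.5), consider a grid value that violates the condition for $k$.

- If $|\sigma_k|\le\omega/2$, its distance from $R_k$ is at least $2.5\omega$, while zero is at distance at most $1.5\omega$.
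- Otherwise its distance exceeds $4\omega$, while the nearest grid value is at distance at most $2\omega$.

In both cases the squared distances differ by at least $4\omega^2$. Summing (5.1) over the grid and over $k$ bounds the conditional probability of $\tilde\theta\notin\Theta_0$ by $Cn^2e^{-4T\omega^2}\to0$.

On $\Theta_0$ we have $|\theta_k-\sigma_k|\le10\,\omega^{1-q}|\sigma_k|^q$. Bounding the operator norm by the largest absolute row sum gives $\|\Omega(\theta)-\Omega\|\le\epsilon$.

Expanding the square in (5.1) shows that the draw has the form (3.1) with
$$\ell_\theta(x)=x'\big[\Omega(\theta)+\operatorname{diag}\Omega(\theta)\big]x,$$
where terms not involving $x$ are absorbed in $\pi_\theta$. On $\Theta_0$ the Hessians differ by at most $8\epsilon$ in norm. So $\Theta_0$ is eventually $1/(4\tau)$-flat, and the draw is $\epsilon$-regular.

If $\hat u=My$, then $\hat\zeta=\zeta$. On $\Theta_0$, equation (A.3) gives $\|v\|\le2\epsilon\sigma_\Omega$ once $\epsilon\le1/2$. The last assertion follows from (3.4). ∎

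### A.5 Proof of Theorem 6.1

Put $\nu=\sqrt{N+T}$, so that $\gamma=\nu/\sqrt n$ and $\rho=\nu\gamma\ge2$. For $x\in\mathbb R^n$, let $\|x\|_{\rm sp}$ be the largest singular value of the corresponding array. Write $\langle\cdot,\cdot\rangle$ for the inner product of arrays.

Let $\Gamma^+$ be the Moore–Penrose inverse, so that $\|\Gamma^+\|_F\le C/\sqrt n$. Put $P_\Lambda=\Gamma\Gamma^+$, $P_F=\Gamma^+\Gamma$, $M_\Lambda=I-P_\Lambda$ and $M_F=I-P_F$.

We use the notation of Section 2 with $V=\operatorname{span}(X)+\mathcal T$, so $\dim V\le C\nu^2$. Elements of $\mathcal T$ have rank at most $2r$. By Assumption 6.1(iii), each $s\in V$ therefore has a unique decomposition
$$s=Xb+S,\qquad S\in\mathcal T,\qquad \sqrt n\|b\|+\|S\|_F\le C\|s\|. \tag{A.6}$$

**Step 1: an expansion for a general weight.** Let $\bar\Omega$ be any random symmetric matrix with eigenvalues in $[1/2,2\kappa]$ such that
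$$\|\bar\Omega^{-1}u\|_{\rm sp}+\|P_V\bar\Omega^{-1}u\|=O_p(\nu). \tag{A.7}$$
For the solution of (6.1) with weight $\bar\Omega^{-1}$, put
$$\Delta=\hat\Gamma-\Gamma,\qquad D=X(\hat\beta-\beta)+\Delta,\qquad g=\bar\Omega^{-1}(u-D),$$
where $D$ and $g$ are viewed as vectors.

Optimality gives $D'\bar\Omega^{-1}D\le2D'\bar\Omega^{-1}u$. Since $\operatorname{rank}\Delta\le2r$, Assumption 6.1(iii) gives $\|X(\hat\beta-\beta)\|+\|\Delta\|_F\le C\|D\|$. Moreover,
$$D'\bar\Omega^{-1}u\le\|X(\hat\beta-\beta)\|\,\|P_V\bar\Omega^{-1}u\|+\sqrt{2r}\,\|\Delta\|_F\|\bar\Omega^{-1}u\|_{\rm sp}.$$
It follows that
$$\|D\|+\|\Delta\|_F+\|g\|_{\rm sp}=O_p(\nu). \tag{A.8}$$

Let $\Delta_\perp=M_\Lambda\Delta M_F$, so that $D-\Delta_\perp\in V$. Write arrays in blocks, in the singular bases of $\Gamma$. With probability tending to one, $\Gamma_{11}+\Delta_{11}$ is invertible. The rank constraint then forces $\Delta_{22}=\Delta_{21}(\Gamma_{11}+\Delta_{11})^{-1}\Delta_{12}$. Consequently,
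$$\|\Delta_\perp\|_F=O_p(\rho),\qquad \|\Delta_\perp-M_\Lambda\Delta\Gamma^+\Delta M_F\|_F=O_p(\nu^3/n)=O_p(\gamma\rho). \tag{A.9}$$

Let $G$ be the array of $g$. The first-order conditions are $X'g=0$, $\hat\Gamma'G=0$ and $G\hat\Gamma'=0$. The last two imply
$$P_\Lambda G=-(\Gamma^+)'\Delta'G,\qquad GP_F=-G\Delta'(\Gamma^+)'.$$
For $s$ as in (A.6), we have $S=P_\Lambda S+M_\Lambda SP_F$. Hence
$$s'g=-\mathcal B(s,\Delta,g),\qquad \mathcal B(s,\Delta,g):=\langle\Delta\Gamma^+S+M_\Lambda S\Gamma^+\Delta,\ G\rangle. \tag{A.10}$$
The form $\mathcal B$ is trilinear. By duality of the nuclear and spectral norms,
$$|\mathcal B(s,\Delta,g)|\le Cn^{-1/2}\|s\|\,\|\Delta\|_F\,\|g\|_{\rm sp}. \tag{A.11}$$
In particular, $\|P_Vg\|=O_p(\rho)$.

Applying $\Pi_{\bar\Omega}$ to $u-D=\bar\Omega g$ gives the exact identity
$$D-\Delta_\perp=\Pi_{\bar\Omega}\,(u-\Delta_\perp-\bar\Omega g). \tag{A.12}$$
Since $\Pi_{\bar\Omega}\bar\Omega$ vanishes on $V^\perp$ and $\|\Pi_{\bar\Omega}\|\le C$, we conclude that
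$$\|D-\Pi_{\bar\Omega}u\|=O_p(\rho). \tag{A.13}$$

**Step 2: weighted convergence with estimated residuals.** By the usual net argument, $\|x\|_{\rm sp}$ and $\|P_Vx\|$ are each at most twice the maximum of $e^{C\nu^2}$ fixed unit linear forms in $x$. Since $u$ is sub-Gaussian, (A.7) holds for $\bar\Omega=I$. Then (A.13) gives $\|\hat u-Mu\|=O_p(\rho)$.

Let $P^*$ be the law under which the draw is made from $Mu+\sqrt\tau z$ in place of $\hat u+\sqrt\tau z$. Given $u$, these two inputs are Gaussian with the same covariance. Their likelihood ratio has second moment $\exp(\|\hat u-Mu\|^2/\tau)$. By Cauchy–Schwarz, for any event $\mathcal A$ determined by $u$, the input and the draws, and any $K>0$,
$$P(\mathcal A)\le P(\|\hat u-Mu\|>K\rho)+e^{K^2\rho^2/(2\tau)}P^*(\mathcal A)^{1/2}. \tag{A.14}$$
The same inequality holds with $P$ and $P^*$ interchanged.

Under $P^*$, the bound (3.4) applies. Take $K$ large in (A.14), and then take $t$ in (3.4) to be a large multiple of $\rho$. This proves part (i) for $\theta^\circ$, and hence for $\tilde\theta$. Eventually $\rho\le\nu$, so the same argument with a union bound over the nets gives
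$$\|Au\|_{\rm sp}+\|P_VAu\|=O_p(\nu\|A\|) \tag{A.15}$$
for any $n\times n$ matrix $A$ that is a function of $\theta^\circ$. From now on we may take $\tilde\Omega=\Omega(\theta^\circ)$.

**Step 3: removing the estimated weight.** By (A.15), Step 1 applies with $\bar\Omega=\tilde\Omega$. Write $\Pi=\Pi_\Omega$ and $\tilde\Pi=\Pi_{\tilde\Omega}$. We have
$$\|\tilde\Omega^{-1}-\Omega^{-1}\|+\|\tilde\Pi-\Pi\|\le C\epsilon.$$
The range of $\tilde\Pi-\Pi$ lies in $V$, so (A.13) and (A.15) give $\|D-\Pi u\|=O_p((\epsilon+\gamma)\nu)$.

Let $H$ be the $\mathcal T$-component of $\Pi u$ in (A.6), and let $g_0=\Omega^{-1}(I-\Pi)u$. Then
$$g-g_0=(\tilde\Omega^{-1}-\Omega^{-1})(I-\Pi)u-\tilde\Omega^{-1}(D-\Pi u).$$
Using (A.6), (A.9) and (A.15), we obtain
$$\|\Delta-H\|_F+\|g-g_0\|_{\rm sp}=O_p((\epsilon+\gamma)\nu). \tag{A.16}$$

Fix a coordinate $j$. Let $a\in V$ represent the functional $Xb+S\mapsto\sqrt n\,b_j$, so that $\|a\|\le C$. The vectors $w=\Pi'a$ and $\tilde w=\tilde\Pi'a$ are orthogonal to $\mathcal T$, and $\|\tilde w-w\|\le C\epsilon$. Since $\tilde\Omega\tilde w\in V$, equations (A.12) and (A.10) give
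$$\sqrt n(\hat\beta_j-\beta_j)=\tilde w'u-\langle\tilde w,\Delta_\perp\rangle+\mathcal B(\tilde\Omega\tilde w,\Delta,g).$$
By part (i), $(\tilde w-w)'u=O_p(\epsilon\rho)$. Together with (A.9), (A.11) and (A.16), this yields
$$\sqrt n(\hat\beta_j-\beta_j)=w'u-\langle w,H\Gamma^+H\rangle+\mathcal B(\Omega w,H,g_0)+O_p((\epsilon+\gamma)\rho). \tag{A.17}$$

**Step 4: the quadratic terms are negligible.** The array $H$ is the image of $u$ under a nonrandom linear map with bounded norm and rank at most $C\nu^2$.

As a quadratic form in $H$, the term $\langle w,H\Gamma^+H\rangle$ has a coefficient matrix with Frobenius norm $\|w\|\,\|\Gamma^+\|_F\le C/\sqrt n$. It therefore equals $u'A_1u$, where $\|A_1\|_F\le C/\sqrt n$ and $\operatorname{rank}A_1\le C\nu^2$. The nuclear norm of $A_1$ is at most $C\gamma$, so $E|u'A_1u|\le C\gamma$.

The term $\mathcal B(\Omega w,H,g_0)$ is bilinear in $\Pi u$ and $g_0$. These vectors are uncorrelated, because $\Pi\Omega(I-\Pi)'=0$. So the term has mean zero. It equals $u'A_2u$, where $\|A_2\|\le C/\sqrt n$ and $\operatorname{rank}A_2\le C\nu^2$. By (A.2), its variance is at most $C\gamma^2$.

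Both quadratic terms in (A.17) are thus $O_p(\gamma)$. By the partitioned regression formula, $w'u$ is the $j$th coordinate of $\mathcal I^{-1}X'A_\Omega u/\sqrt n$. This proves (ii).

**Step 5: the variance estimator.** By (A.8) and Assumption 6.1(ii), the projections on the row and column spaces of $\hat\Gamma$ are within $O_p(\gamma)$ of $P_F$ and $P_\Lambda$. The same is then true of the estimated version of the projection $M_{\mathcal T}$ on $\mathcal T^\perp$. Since
$$A_\Omega=M_{\mathcal T}\big(M_{\mathcal T}\Omega M_{\mathcal T}+I-M_{\mathcal T}\big)^{-1}M_{\mathcal T},$$
its plug-in version has operator-norm error $O_p(\epsilon+\gamma)$. This proves (iii). ∎

### A.6 Proofs of Corollaries 6.1 and 6.2

**Proof of Corollary 6.1.** The bounds in Section A.5 depend only on the constants in Assumption 6.1, and here $\rho$ is bounded. By (A.14) and its reverse, events whose probabilities vanish uniformly under one of $P$ and $P^*$ do so under the other. Hence $\hat\Omega(Mu+\sqrt\tau z)$ is uniformly consistent, with error $\epsilon\to0$ and failure probability $\delta\to0$, say.

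Apply Lemma A.1(i) to the densities of $Mu+\sqrt\tau z$, indexed by the error law and by $\Gamma$, which determines $M$. This family is totally bounded, as in the proof of Theorem 4.2. By Theorem 3.1(i), the support of the resulting prior is $1/(4\tau)$-flat.

Let $\Theta_0$ consist of the support points whose covariance is within $3\epsilon$ of $\Omega$. Then $P^*(\tilde\theta\notin\Theta_0)\le3\delta$. By (A.14), the same sampling rule applied to $\hat\zeta$ is $3\epsilon$-regular along every sequence in the class. Theorem 6.1 completes the proof. ∎

**Proof of Corollary 6.2.** Let $(\hat\beta_0,\hat\Gamma_0)$ be the least squares estimator, and let $\hat P$ project on the row space of $\hat\Gamma_0$. By (A.8) with the identity weight,
$$\|\hat\beta_0-\beta\|+\|\hat P-P_F\|=O_p(\gamma).$$
Write $U$, $\hat U$ and $X_j$ for the arrays of errors, residuals and regressors. The first-order conditions give
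$$\hat U-U=\Gamma(P_F-\hat P)-U\hat P-\sum_j(\hat\beta_{0j}-\beta_j)X_j(I-\hat P).$$
Since $u$ is sub-Gaussian, the rows of $UP_F$ have norms uniformly $O_p(\sqrt{\log n})$, and the rows of $U$ have norms uniformly $O_p(\sqrt{T+\log n})$. The rows of $\hat U-U$ therefore have norms uniformly
$$O_p(\gamma\sqrt T+\sqrt{\log n})=O_p(\omega_T\sqrt T).$$

Proposition 5.1 now shows that the draw is $\epsilon$-regular with $\epsilon=10m_N\omega^{1-q}$. Since $\gamma=O(\epsilon)$, the remainder in (6.2) is $o_p(1)$. Finally, $\omega_T\rho\to0$ when $N\log N=o(T^2)$ and $T=o(N^2)$, which gives the last assertion. ∎
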